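# A short proof of the asymptotic equivalence of integrated chance constraints and penalty objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected violations of random constraints can be bounded by prescribed levels or added to the objective with a large weight. Branda showed that the two formulations are asymptotically equivalent, assuming a compact decision set, continuous data, integrably bounded penalties and an almost surely feasible point. We give a short, self-contained proof of his theorem under the same assumptions. It substitutes three points into the inequality defining the penalized optimal value, and needs no convergence theorem for penalty methods, no subsequences and no monotonicity argument. One clause of the published statement, feasibility for a large finite weight, holds for positive levels but can fail for zero levels. We give a counterexample and a necessary and sufficient condition for that clause to hold at all nonnegative levels.

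**Keywords:** integrated chance constraints; penalty functions; asymptotic equivalence; exact penalization

**AMS Subject Classification:** 90C15

## 1. Introduction

A decision taken before the data are observed may violate some of its constraints. Chance constraints limit the probability of a violation, while the integrated chance constraints of Klein Haneveld [11] limit its expected size. A third option is to charge for the expected violation in the objective. The relation between chance constraints and such penalty objectives was studied in [2,5,9], and for discrete distributions in [4].

Branda [3, Theorem 2.1] related the penalty objective to integrated chance constraints defined by general penalty functions. The substantial assertion of his theorem is that the penalty term at an optimal solution tends to zero, although its weight $N$ tends to infinity. His proof obtains this from the convergence theorem for exterior penalties [1, Theorem 9.2.2]. That theorem in turn rests on a lemma with three monotonicity statements, the extraction of a convergent subsequence, and a proof that its limit solves the constrained problem.

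We will replace this whole argument by one estimate. The penalized optimal values have a finite supremum. We fix a weight $M$ at which the supremum is almost reached, and test the solution for weight $N$ in the problem with weight $M$. The supremum never has to be identified, and no limit of solutions is taken.

Comparing two weights is a classical device. The closest argument known to us is that of Crandall, Ishii and Lions [7, Proposition 3.7] in the theory of viscosity solutions. They note that the optimal values converge monotonically, and then compare the weights $N$ and $N/2$. Our estimate is a variant of theirs, in which holding $M$ fixed removes the monotone convergence step. The bounds on the optimal values come from the same elementary comparisons as in [3]. None of the cited results is used in our proofs.

The statement in [3] needs one correction. It asserts that, for any nonnegative levels, the penalized solution satisfies the integrated chance constraints once $N$ is large enough. The argument given there covers positive levels, and the assertion is false in general for zero levels. We prove every other part of the theorem in full, and determine exactly when this clause holds as printed.

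Section 2 contains the two problems, the theorem and its proof. Zero levels are treated in Section 3, and Section 4 concludes.

## 2. Relation between the two penalty formulations

Let $X\subseteq\mathbb R^n$, let $f$ be a real function on $\mathbb R^n$, and let $\xi$ be a random vector. The random constraints are $g_{ji}(x,\xi)\le 0$, $i=1,\dots,k_j$, $j=1,\dots,m$, with real functions $g_{ji}$ measurable in $\xi$. The $j$th group is penalized by a function $\vartheta_j:\mathbb R^{k_j}\to\mathbb R_+$ which is continuous, componentwise nondecreasing, and zero exactly on $\mathbb R^{k_j}_-$. Put

$$
p_j(x,\xi)=\vartheta_j\big(g_{j1}(x,\xi),\dots,g_{jk_j}(x,\xi)\big),\qquad
L_j(x)=\mathbb E[p_j(x,\xi)],\qquad
q(x)=\sum_{j=1}^m L_j(x),
$$

and $L(x)=(L_1(x),\dots,L_m(x))$. For a vector of levels $L\in\mathbb R^m_+$, the problem with generalized integrated chance constraints is

$$
\varphi_L^{ICC}=\min_{x\in X}\{f(x):\ L_j(x)\le L_j,\ j=1,\dots,m\}. \tag{1}
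$$

For a weight $N>0$, the problem with a penalty objective is

$$
\varphi_N=\min_{x\in X}\{f(x)+Nq(x)\}. \tag{2}
$$

We write $x_L^{ICC}$ and $x_N$ for arbitrary optimal solutions of (1) and (2).

Fix $\gamma\in(0,1)$, let $|L|=\sum_j L_j$ and $L_{\max}=\max_j L_j$, and define

$$
\alpha_N(x)=Nq(x),\qquad
\beta_L(x)=|L|^{\gamma-1}q(x),\qquad
\Lambda_N=\frac{N^{1/(\gamma-1)}}{m}\,(1,\dots,1),\qquad
\varphi_\infty=\sup_{N>0}\varphi_N .
$$

The power $|L|^{\gamma-1}$ is undefined at $L=0$, a case which can occur in the first bound below. There we use the conventions $0^{\gamma-1}=\infty$ and $\beta_0(x_0^{ICC})=0$.

**Theorem 2.1** (Branda [3], with positive levels in (b)). *Let $X$ be nonempty and compact, let $f$ be continuous, and suppose that*

(i) *all functions $g_{ji}(\cdot,\xi)$ are continuous almost surely;*

(ii) *$p_j(x,\xi)\le C(\xi)$ for all $j$ and all $x\in X$, where $\mathbb E[C(\xi)]<\infty$;*

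(iii) *$q(x')=0$ for some $x'\in X$.*

*Then (1) and (2) have optimal solutions for all $L\in\mathbb R_+^m$ and $N>0$, and the following statements hold for any choice of them.*

(a) *For $j=1,\dots,m$,*

$$
\lim_{N\to\infty}\alpha_N(x_N)=\lim_{N\to\infty}L_j(x_N)=\lim_{L_{\max}\to0_+}\beta_L(x_L^{ICC})=0 .
$$

(b) *If all levels $L_j$ are positive, then $x_N$ is feasible for (1) for all sufficiently large $N$.*

(c) *For every $N>0$,*

$$
\varphi_{|L(x_N)|^{\gamma-1}}-\beta_{L(x_N)}\big(x^{ICC}_{L(x_N)}\big)\ \le\ \varphi^{ICC}_{L(x_N)}\ \le\ \varphi_N-\alpha_N(x_N), \tag{3}
$$

$$
\varphi^{ICC}_{L(x_N)}+\alpha_N(x_N)\ \le\ \varphi_N\ \le\ \varphi^{ICC}_{\Lambda_N}+\beta_{\Lambda_N}\big(x^{ICC}_{\Lambda_N}\big). \tag{4}
$$

*Proof.* By (i), (ii) and dominated convergence, the functions $L_j(\cdot)$ are continuous on the compact set $X$. By (iii), the point $x'$ is feasible for (1) at all levels. Hence the optimal solutions exist. We now substitute three points into the inequality

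$$
\varphi_M\le f(x)+Mq(x),\qquad x\in X,\ M>0. \tag{5}
$$

First take $x=x_0^{ICC}$. Since $q(x)=0$, we get

$$
\varphi_\infty\le\varphi_0^{ICC}<\infty. \tag{6}
$$

Next take $x=x_N$. Since $f(x_N)=\varphi_N-Nq(x_N)$, we get

$$
(N-M)\,q(x_N)\le\varphi_N-\varphi_M\le\varphi_\infty-\varphi_M. \tag{7}
$$

Given $\varepsilon>0$, fix $M$ with $\varphi_\infty-\varphi_M<\varepsilon$. For all $N\ge 2M$,

$$
0\le\alpha_N(x_N)\le 2(N-M)\,q(x_N)<2\varepsilon .
$$

Thus $\alpha_N(x_N)\to0$, and so $0\le L_j(x_N)\le\alpha_N(x_N)/N\to0$. This proves (b) and the first two limits in (a).

Finally take $x=x_L^{ICC}$ and $M=|L|^{\gamma-1}$, where $L\ne0$. Since $q(x)\le|L|$, we get

$$
\varphi_{|L|^{\gamma-1}}\le\varphi_L^{ICC}+\beta_L(x_L^{ICC}),\qquad 0\le\beta_L(x_L^{ICC})\le|L|^\gamma. \tag{8}
$$

By (6), this also holds for $L=0$. The estimate of $\beta_L$ gives the last limit in (a). The first inequality in (8) is the left half of (3) when $L=L(x_N)$. It is the right half of (4) when $L=\Lambda_N$, because $|\Lambda_N|^{\gamma-1}=N$. The other two halves both say that $\varphi^{ICC}_{L(x_N)}\le f(x_N)$, which holds because $x_N$ is feasible for the levels $L(x_N)$. ∎

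*Remark 1.* Compactness, continuity and domination serve only to provide optimal solutions. The rest of the proof applies to any set $X$, any real function $f$ and any nonnegative real functions $L_j(\cdot)$, provided that all the minima in (1) and (2) are attained.

*Remark 2.* The threshold in (b) can be made explicit. From $f(x_N)+Nq(x_N)\le f(x')$ we obtain

$$
q(x_N)\le\frac{f(x')-\min_X f}{N}. \tag{9}
$$

Hence any positive $N\ge (f(x')-\min_X f)/\min_jL_j$ suffices.

*Remark 3.* The two middle inequalities in (3) and (4) are equalities, an instance of Everett's theorem [10]. Indeed, if $x$ is feasible for the levels $L(x_N)$, then $q(x)\le q(x_N)$, and (5) gives $f(x)\ge\varphi_N-Nq(x)\ge f(x_N)$.

*Remark 4.* The two optimal values have a common limit. By (7), $\varphi_N$ is nondecreasing, so it tends to $\varphi_\infty$. For positive levels, any $M>0$ and all large $N$, (5) and (b) give

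$$
\varphi_M-M|L|\le\varphi_L^{ICC}\le f(x_N)\le\varphi_\infty .
$$

Hence $\varphi_L^{ICC}\to\varphi_\infty$ as $L\to0$ through positive levels.

## 3. Zero levels

In [3], part (b) is stated for $L_j\ge0$. This fails even with one linear constraint and the standard penalty.

*Example 3.1.* Let $X=[0,1]$, $f(x)=-x$, $m=k_1=1$, $g_{11}(x,\xi)=x-\xi$ and $\vartheta_1(u)=\max\{u,0\}$, with $\xi$ uniform on $[0,1]$. The assumptions of Theorem 2.1 hold with $C=1$ and $x'=0$. We have

$$
q(x)=\int_0^x(x-t)\,dt=\frac{x^2}{2},
$$

so the unique solution of (2) is $x_N=\min\{1,1/N\}$. Since $q(x_N)>0$ for every $N$, no weight produces a point feasible for the level $L_1=0$.

The missing condition is exactness of the penalty. This notion is well studied, see [6,8], and [4] for its use in stochastic programming. Here the criterion follows directly from (7).

**Theorem 3.2.** *Under the assumptions of Theorem 2.1, the following statements are equivalent.*

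(a) *For every $L\in\mathbb R^m_+$ there are $N>0$ and an optimal solution of (2) which is feasible for (1).*

(b) *$\varphi_M=\varphi_\infty$ for some finite $M>0$.*

(c) *For all sufficiently large $N$, every optimal solution of (2) satisfies $q(x_N)=0$.*

*All three hold if $X$ is finite.*

*Proof.* If (a) holds, the choice $L=0$ gives $M$ and $x_M$ with $q(x_M)=0$. Then $\varphi_N\le f(x_M)=\varphi_M$ for all $N$, which is (b). If (b) holds, then (7) forces $q(x_N)=0$ for all $N>M$, which is (c). A point with $q(x)=0$ is feasible at all levels, so (c) implies (a). If $X$ is finite, then $q$ takes finitely many values, and (9) yields (c). ∎

## 4. Conclusion

Under Branda's assumptions, we derived the limits, the bounds on the optimal values and feasibility for positive levels directly from the definitions of the two problems. The only step that previously required the convergence theory of penalty methods is now the estimate (7). The feasibility statement extends to all nonnegative levels exactly when the supremum of the penalized optimal values is attained at a finite weight, which is always the case for a finite decision set.
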